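# In the Worst Case, Polynomial Lyapunov Functions of Intermediate Order Certify the Square of the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound $\|x(t)\|\le Me^{-kt}\|x(0)\|$ on the solutions of an Ordinary Differential Equation (ODE) can be certified by a function $V$ with $\|x\|^{2d}\le V\le M^{2d}\|x\|^{2d}$ and $\dot V\le -2dkV$. The order $2d$ is immaterial for unrestricted $V$, but it limits the gain that a polynomial $V$ can certify. We determine how this limit depends on the state dimension $n$.

Fix $M>1$, and consider the least gain that order $2d$ can certify for every $n$-dimensional linear system with rate $k$ and gain $M$. As $n\to\infty$, this quantity tends to infinity if and only if $d/\log n\to0$, and to $M$ if and only if $d/n\to\infty$. Throughout the range $\log n\ll d\ll n$, it tends to $M^2$. The upper bounds use Sum-of-Squares (SOS) certificates of degree $2d$ with no loss in rate, and the lower bounds hold for all polynomials. The same law holds for $C^1$ nonlinear ODEs on compact subsets of an open invariant region, provided we allow an arbitrarily small loss in rate and terms of degree above $2d$ in $V$.

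## I. INTRODUCTION

The performance of an exponentially stable system is described by two numbers. The rate $k$ measures how quickly solutions decay, and the gain $M$ measures how far they may overshoot. Building on work of Grüne [3], Jagt and Peet [1] showed that Lyapunov functions can certify any true pair $(k,M)$, up to an arbitrarily small loss in rate. To search for such a function by SOS programming, they raise it to a power $2d$, which gives the conditions
$$
\|x\|^{2d}\le V(x)\le M^{2d}\|x\|^{2d},\qquad \nabla V(x)^Tf(x)\le-2dk\,V(x). \tag{1}
$$
For a three-dimensional Lorenz system, the gain they certify falls from $3.952$ at $d=1$ to $1.415$ at $d=7$ [1, Table I]. They observe no conservatism in this test, in contrast to their tests for rational stability [1], [2].

This suggests a question. How large must $d$ be before a polynomial solution of (1) can certify the true gain, and what is certified before then?

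Existing converse theorems do not give an answer. Polynomial Lyapunov functions exist on bounded regions [4], and in certain classes their worst-case degree is exponential in the ratio of the Lipschitz constant to the rate [5]. These results concern stability with some gain, and a stable linear system always has a quadratic certificate of that kind. Kronecker powers have been used to improve bounds on peak responses [6], and any norm can be approximated by the $2d$-th root of an SOS polynomial [7], [8]. However, an approximation of a Lyapunov norm need not decrease along solutions, and the resulting error grows with the stiffness of the system.

The closest results concern $d=1$ and linear systems, where (1) asks for a similarity to a contraction semigroup. Sz.-Nagy [10] showed that gain $M^2$ can be certified if solutions are bounded by $M$ in both time directions, and the exponent $2$ is optimal in such results [12]. With a bound in forward time only, no estimate independent of $n$ exists [11]. Recently, Li and Zhou [9] proved that the worst ratio of the quadratic bound to the true gain is $2m-2$, for stable matrices with minimal polynomial of degree $m\ge2$. Applied to Kronecker powers, their theorem shows that $d\gg n$ suffices to recover the true gain. When $d/n\to0$, the bound obtained this way diverges.

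The goal of this paper is to describe the remaining orders. In Section III, we define the worst gain $\Gamma(n,d,M)$ certified at order $2d$ among linear systems with true gain at most $M$. Our main result is that, for fixed $M>1$ and $n\to\infty$,
$$
\Gamma(n,d,M)\longrightarrow\begin{cases}\infty,& d\ll\log n,\\ M^2,&\log n\ll d\ll n,\\ M,& n\ll d.\end{cases}
$$
Thus, an order slightly above $\log n$ restores the bound of Sz.-Nagy for all stable linear systems. Raising the order from there to, say, $n^{0.99}$ gives no asymptotic improvement in the worst case.

Section IV proves the upper bounds. The main observation is that the $d$-th Kronecker power of a system has $n^d$ states, but only $O(n^2\log 2d)$ dyadic time scales on which it needs separate treatment. We handle those scales with a convolution argument of Peller [14], and the ranges between them with an averaging argument like that of Sz.-Nagy. The pieces are combined by a renorming of the type introduced by Holbrook [13].

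Section V proves the lower bounds. The threshold $\log n$ comes from stiff systems whose eigenvectors form Babenko's conditional basis [16], [17]. Conditional bases are the classical source of counterexamples for $d=1$, and we show how they obstruct polynomials of any order. The threshold $n$ comes from periodic systems with two nearly orthogonal orbits that no invariant polynomial of low degree can distinguish.

Finally, Section VI shows that the same function $\Gamma$ governs $C^1$ nonlinear systems on compact sets, with an arbitrarily small loss in rate. There, $2d$ is the order of vanishing of $V$ at the origin, and we do not bound its total degree.

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. A *form* is a homogeneous polynomial. The $d$-th Kronecker power is denoted by $x^{\otimes d}$, so that $\|x^{\otimes d}\|=\|x\|^d$ for both vectors and matrices. For $\Omega=\{x\mid g_i(x)\ge0\}$ with finitely many polynomials $g_i$, let $\Sigma[\Omega]$ be the set of polynomials $s_0+\sum_i s_ig_i$ with all $s_i$ SOS.

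Let $\phi_f$ be the solution map of $\dot x=f(x)$. As in [1], $f$ is *exponentially stable on $G$ with rate $k$ and gain $M$* if $\|\phi_f(x,t)\|\le Me^{-kt}\|x\|$ for all $x\in G$ and $t\ge0$.

## III. Characterizing the Certifiable Gain

We begin by defining the certificates under study, and show that each one restricts to a certificate for the linearization.

**Definition 1.** A *certificate of order $2d$* for $f$ on $\Omega$, with rate $k$ and gain $M$, is a polynomial $V$ satisfying (1) for all $x\in\Omega$.

If $V$ is a form of degree $2d$, then $\nabla V(x)^Tx=2dV(x)$. It therefore certifies rate $k$ for $\dot x=(A-kI)x$ exactly when it certifies rate $0$ for $\dot x=Ax$. For linear systems, we may thus absorb the rate into the matrix.

**Definition 2.** For $A\in\mathbb R^{n\times n}$, let $M^*(A):=\sup_{t\ge0}\|e^{tA}\|$. Let $M_d(A)$ be the infimum of all $M$ for which some form $V$ of degree $2d$ makes
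$$
V(x)-\|x\|^{2d},\qquad M^{2d}\|x\|^{2d}-V(x),\qquad -\nabla V(x)^TAx \tag{2}
$$
nonnegative on $\mathbb R^n$. Define $M_d^{\rm sos}(A)$ in the same way, requiring the three forms to be SOS.

Clearly $M^*(A)\le M_d(A)\le M_d^{\rm sos}(A)$. The last quantity is the least gain returned by the SOS program of [1, Sec. V-A] for $\dot x=(A-kI)x$ on $\mathbb R^n$ at rate $k$.

**Lemma 3.**

1. $M_d$ is lower semicontinuous, and the infimum defining it is attained when finite.
2. Let $f$ be $C^1$ near the origin with $f(0)=0$. If $f$ has a certificate of order $2d$ with rate $k$ and gain $M$ on a neighborhood of the origin, then $M_d(Df(0)+kI)\le M$.

*Proof.* For bounded $M$, the first two conditions in (2) confine $V$ to a compact set of forms. All three conditions are closed in $(V,M,A)$, which proves 1). For 2), the bounds in (1) force $V$ to have no terms of degree below $2d$. Replace $x$ by $sx$ in (1), divide by $s^{2d}$, and let $s\to0^+$. The degree-$2d$ part of $V$ then satisfies (1) for the field $Df(0)x$. ∎

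**Definition 4.** The *worst-case certifiable gain* is
$$
\Gamma(n,d,M):=\sup\{M_d(A)\mid A\in\mathbb R^{n\times n},\ M^*(A)\le M\}.
$$
Define $\Gamma^{\rm sos}(n,d,M)\ge\Gamma(n,d,M)$ in the same way, using $M_d^{\rm sos}$.

We can now state the main result.

**Theorem 5.** Fix $M>1$, let $d=d(n)$ be positive integers, and let $n\to\infty$. Then:

1. $\Gamma(n,d,M)\to\infty$ if and only if $d/\log n\to0$.
2. $\Gamma(n,d,M)\to M^2$ if $d/\log n\to\infty$ and $d/n\to0$.
3. $\Gamma(n,d,M)\to M$ if and only if $d/n\to\infty$.

The same statements hold for $\Gamma^{\rm sos}$.

The proof is given at the end of Section V. It combines non-asymptotic bounds established in the next two sections.

## IV. Sufficient Orders for Certifying Gain Performance

In this section, we construct certificates of the form $V(x)=(x^{\otimes d})^TQx^{\otimes d}$. Subsection IV-A reduces the search for $Q$ to an estimate that can be made one time scale at a time. Subsection IV-B treats the scales far from the spectrum, and Subsection IV-C sums the estimates.

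### A. Dissipative Realizations

Let $F(t)$, $t\ge0$, be a family of operators on a finite-dimensional Euclidean space $H$. A *dissipative realization* of $F$ is a factorization $F(t)=CU(t)B$, where $U$ is a semigroup of contractions on a real Hilbert space $\mathcal H$, and $B:H\to\mathcal H$ and $C:\mathcal H\to H$ are bounded. Let $\nu(F)$ be the infimum of $\|B\|\|C\|$ over all such realizations.

Rescaling so that $\|B\|=\|C\|$, and then taking direct sums, gives
$$
\nu(F_1\pm F_2)\le\nu(F_1)+\nu(F_2). \tag{3}
$$
The following version of Holbrook's renorming [13] converts a realization into a quadratic Lyapunov function.

**Lemma 6.** If $\nu(e^{tA})\le c$, then there exists a symmetric $Q$ with $I\preceq Q\preceq c^2I$ and $A^TQ+QA\preceq0$.

*Proof.* Let $e^{tA}=CU(t)B$, so that $CB=I$. The closed subspace
$$
\mathcal M:=\{h\in\mathcal H\mid CU(t)h=e^{tA}Ch,\ \forall t\ge0\}
$$
contains $BH$ and is invariant under $U$. The quotient norm
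$$
q(x):=\min\{\|h\|\mid h\in\mathcal M,\ Ch=x\}
$$
is Euclidean and satisfies $\|x\|\le\|C\|q(x)\le\|B\|\|C\|\|x\|$. If $h$ is admissible for $x$, then $U(t)h$ is admissible for $e^{tA}x$, so $q(e^{tA}x)\le q(x)$. Define $Q$ by $x^TQx=\|C\|^2q(x)^2$. Finally, let $\|B\|\|C\|$ tend to its infimum and take a limit point of the matrices $Q$. ∎

To build realizations, we use a continuous-time form of Peller's convolution argument [14].

**Lemma 7.** Let $F$ be bounded and continuous with $F(t+s)=F(t)F(s)$. For $0<\lambda\le\mu<\infty$, put $F_{\lambda,\mu}(t):=(e^{-\lambda t}-e^{-\mu t})F(t)$. Then
$$
\nu(F_{\lambda,\mu})\le(\mu-\lambda)\int_0^\infty e^{-2\lambda t}\|F(t)\|^2dt, \tag{4}
$$
$$
\nu(F_{\lambda,\mu})\le\tfrac12\lceil\log_2(\mu/\lambda)\rceil\,\sup_{t\ge0}\|F(t)\|^2. \tag{5}
$$

*Proof.* Let $\mathcal H=L^2(\mathbb R;H)$ and $(U(t)h)(s)=h(s+t)$. Set $(Bx)(s)=e^{-\lambda s}F(s)x$ for $s\ge0$ and $(Bx)(s)=0$ otherwise, and let
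$$
Ch=(\mu-\lambda)\int_0^\infty e^{-\mu s}F(s)h(-s)\,ds.
$$
Then
$$
CU(t)B=(\mu-\lambda)\int_0^te^{-\mu s}e^{-\lambda(t-s)}ds\;F(t)=F_{\lambda,\mu}(t),
$$
and the Cauchy–Schwarz inequality gives (4). When $\mu\le2\lambda$, the right side of (4) is at most $\frac12\sup_t\|F(t)\|^2$. Splitting $[\lambda,\mu]$ into intervals of ratio at most $2$ and using (3) gives (5). ∎

### B. Time Scales Far from the Spectrum

The bound (5) grows with the number of dyadic scales in $[\lambda,\mu]$. We now show that a range of any length has bounded cost if it stays away from the decay rates of the system.

For the rest of this section, suppose $M^*(A)\le M$, and put
$$
S(t):=(e^{tA})^{\otimes d},\qquad \epsilon:=\frac1{10d},\qquad \Lambda:=\epsilon^{-4n}.
$$
Let $\sigma_1,\dots,\sigma_n\ge0$ be the negatives of the real parts of the eigenvalues of $A$. For $0<\lambda\le\mu\le\infty$ with $\lambda$ finite, call $[\lambda,\mu]$ a *gap* if no $\sigma_j$ lies in $(\lambda/\Lambda,\Lambda\mu)$.

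**Lemma 8.** Let $[\lambda,\mu]$ be a gap, and let $P$ be the spectral projection of $A$ for the eigenvalues with $\sigma_j\le\lambda/\Lambda$. Then
$$
\|e^{tA}P\|\le M(1+1/d),\qquad\forall t\ge-1/\lambda. \tag{6}
$$
If $\mu=\infty$, then $P=I$. Otherwise,
$$
\mu\int_0^\infty\|e^{tA}(I-P)\|^2dt\le M^2/d^2. \tag{7}
$$

*Proof.* We use the norm $|x|:=\sup_{t\ge0}\|e^{tA}x\|$, which is a multiple of the converse Lyapunov function of [1]. It satisfies $\|x\|\le|x|\le M\|x\|$. In the induced operator norm, $|e^{tA}|\le1$ for $t\ge0$, and $\|R\|\le M|R|$ for every matrix $R$.

*Slow modes.* We claim that
$$
|e^{tA}x|\ge(1-\epsilon)|x|,\qquad x\in\operatorname{ran}P,\quad0\le t\le1/\lambda. \tag{8}
$$
Assume $P\ne0$. Let $R$ be the restriction of $e^{tA}$ to $\operatorname{ran}P$, and let $\mathcal B$ be the unit ball of $|\cdot|$ in that space. Then $R\mathcal B\subseteq\mathcal B$ and
$$
\det R\ge e^{-n/\Lambda}\ge1-n/\Lambda>1-\epsilon^n.
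$$
If (8) fails, then $(1-\epsilon)\mathcal B\not\subseteq R\mathcal B$. By separation, there are a linear functional $\ell$ and a point $y\in\mathcal B$ with $\max_{\mathcal B}\ell=\ell(y)=1$ and $|\ell|<1-\epsilon$ on $R\mathcal B$. The two sets
$$
\pm\big((1-\epsilon)y+\epsilon\{x\in\mathcal B\mid\ell(x)\ge0\}\big)
$$
are disjoint and lie in $\mathcal B\setminus R\mathcal B$. Their total volume is at least $\epsilon^n\operatorname{vol}\mathcal B$. Hence $\det R\le1-\epsilon^n$, a contradiction.

If $\mu=\infty$, then $P=I$, and (8) gives (6). We now assume $\mu<\infty$.

*Fast modes.* Put $\tau:=\epsilon^2/\mu\le1/\lambda$, and let $R$ be the restriction of $e^{\tau A/n}$ to $\ker P$. Its eigenvalues have modulus at most
$$
\varrho:=e^{-\Lambda\epsilon^2/n}\le n\epsilon^{2n}.
$$
Since $|R|\le1$, the Cayley–Hamilton theorem gives $|R^n|\le2^n\varrho\le(4\epsilon^2)^n\le\epsilon$. Therefore
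$$
|e^{tA}x|\le\epsilon^{\lfloor t/\tau\rfloor}|x|,\qquad x\in\ker P,\quad t\ge0. \tag{9}
$$

*The projection.* By (8) and (9), every $x$ satisfies
$$
(1-\epsilon)|Px|\le|e^{\tau A}Px|\le|e^{\tau A}x|+|e^{\tau A}(I-P)x|\le|x|+\epsilon(|x|+|Px|).
$$
Thus $|P|\le(1+\epsilon)/(1-2\epsilon)$. Using (8) again, for $t\ge-1/\lambda$,
$$
|e^{tA}P|\le\frac{1+\epsilon}{(1-\epsilon)(1-2\epsilon)}\le1+10\epsilon,
$$
which gives (6). Finally, $|I-P|\le3$, so (9) bounds the left side of (7) by $9M^2\epsilon^2/(1-\epsilon^2)\le M^2/d^2$. ∎

The factor $1+1/d$ in (6) stays bounded when raised to the power $d$. This allows us to pass to the Kronecker power.

**Lemma 9.** Let $[\lambda,\mu]$ be a gap. If $\mu<\infty$, then $\nu(S_{\lambda,\mu})\le5e^2M^{2d}$. If $\mu=\infty$, then $\nu(e^{-\lambda t}S)\le5e^2M^{2d}$.

*Proof.* Let $\Pi:=P^{\otimes d}$ and $K:=eM^d$. Then $\Pi$ is a projection commuting with $S$, and (6) gives $\|S(t)\Pi\|\le K$ for $t\ge-1/\lambda$. For finite $\sigma\ge\lambda$, equip $\operatorname{ran}\Pi$ with the norm
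$$
\|y\|_\sigma^2:=2\sigma\int_0^\infty e^{-2\sigma s}\|S(s)y\|^2ds.
$$
In this norm, $e^{-\sigma t}S(t)$ is a contraction semigroup. Also, $\|\Pi y\|_\sigma\le K\|y\|$ for all $y$.

For $y\in\operatorname{ran}\Pi$ and $0\le s\le1/\sigma$, we have $\|y\|=\|S(-s)\Pi S(s)y\|\le K\|S(s)y\|$. Hence $\|y\|_\sigma^2\ge(1-e^{-2})K^{-2}\|y\|^2$, and so $\|y\|\le2K\|y\|_\sigma$. Taking $B=\Pi$ and $C$ the inclusion, we obtain
$$
\nu(e^{-\sigma t}S\Pi)\le2K^2. \tag{10}
$$
If $\mu=\infty$, then $\Pi=I$ and we are done.

Otherwise, telescoping the difference $(e^{tA})^{\otimes d}-(e^{tA}P)^{\otimes d}$ gives
$$
\|S(t)(I-\Pi)\|\le d\,(K/M)\,\|e^{tA}(I-P)\|.
$$
By (4) and (7), the function $F=S(I-\Pi)$ satisfies $\nu(F_{\lambda,\mu})\le K^2$. Adding (10) for $\sigma=\lambda$ and $\sigma=\mu$ gives $\nu(S_{\lambda,\mu})\le5K^2$. ∎

### C. SOS Certificates at the Exact Rate

It remains to count the scales that do not belong to a gap.

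**Theorem 10.** For all $n,d\ge1$ and $M\ge1$,
$$
\Gamma^{\rm sos}(n,d,M)\le M^2\big(30\,n^2\log_2(10d)\big)^{1/d}.
$$

*Proof.* Let $W:=\bigcup_{\sigma_j>0}(\sigma_j/\Lambda,\Lambda\sigma_j)$, and choose $\lambda_0>0$ with $\lambda_0<\inf W$. The half-line $[\lambda_0,\infty)$ splits into at most $n$ components of $W$ and at most $n+1$ closed complementary intervals. Each complementary interval is a gap, and the last one is unbounded. If $\lambda_0\le\dots\le\lambda_J$ are the finite endpoints, then
$$
e^{-\lambda_0t}S(t)=\sum_{i=0}^{J-1}S_{\lambda_i,\lambda_{i+1}}(t)+e^{-\lambda_Jt}S(t).
$$
Over the components of $W$, the numbers $\log_2(\lambda_{i+1}/\lambda_i)$ sum to at most $2n\log_2\Lambda=8n^2\log_2(10d)$. Apply (5) to these components and Lemma 9 to the gaps. By (3),
$$
\nu(e^{-\lambda_0t}S)\le\Big(\tfrac n2+4n^2\log_2(10d)+5e^2(n+1)\Big)M^{2d}\le c,
$$
where $c:=30n^2\log_2(10d)M^{2d}$.

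Write $S(t)=e^{tA_d}$. Apply Lemma 6 to $A_d-\lambda_0I$ and take a limit point as $\lambda_0\to0$. This gives $Q$ with
$$
I\preceq Q\preceq c^2I,\qquad A_d^TQ+QA_d\preceq0.
$$
Let $V(x):=(x^{\otimes d})^TQx^{\otimes d}$. With gain $c^{1/d}$, each form in (2) is a positive semidefinite quadratic form in $x^{\otimes d}$, and is therefore SOS. ∎

For large $d$, a preliminary change of norm removes one factor of $M$.

**Corollary 11.** With $N:=\binom{n+d-1}{d}$, we have $\Gamma^{\rm sos}(n,d,M)\le M\,(100N^{7/2})^{1/d}$.

*Proof.* Restrict $S$ to the $N$-dimensional space of symmetric tensors. The norm $|y|:=\sup_{t\ge0}\|S(t)y\|$ is nonincreasing under $S$ and satisfies $\|y\|\le|y|\le M^d\|y\|$. By John's theorem [15], there is a Euclidean norm with $|y|\le\|y\|_J\le\sqrt N|y|$. In this norm, $S$ has gain at most $\sqrt N$.

Theorem 10, applied with $d=1$ in dimension $N$, gives a nonincreasing Euclidean norm $q$ with $\|y\|_J\le q(y)\le100N^3\|y\|_J$. Hence $\|y\|\le q(y)\le100N^{7/2}M^d\|y\|$, and we may take $V(x)=q(x^{\otimes d})^2$. ∎

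Corollary 11 is included to keep the argument self-contained. For $n\ge2$, the theorem of [9], applied on the same space, improves $100N^{7/2}$ to $2N-2$.

## V. Necessary Orders for Certifying Gain Performance

We now show that neither threshold can be lowered, even if the SOS constraints are replaced by nonnegativity. Subsection V-A uses systems with real eigenvalues, and Subsection V-B uses systems with imaginary eigenvalues.

### A. Stiff Systems Require Logarithmic Order

The flow of a very stiff system approximates a chain of projections. A polynomial that is nonincreasing under these projections can grow only slowly along the chain.

**Theorem 12.** Let $M>1$ and $\kappa:=\frac1\pi\arccos\frac1M\in(0,\frac12)$. There exists $c_M>0$ such that, for all $n,d\ge1$,
$$
\Gamma(n,d,M)\ge(c_M\,n^\kappa/d)^{1/d}.
$$

*Proof.* Identify $\mathbb R^n$ isometrically with the real polynomials $p(z)$ of degree less than $n$, under the norm
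$$
\|p\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|p(e^{i\theta})|^2w(\theta)\,d\theta,\qquad w(\theta):=|1-e^{i\theta}|^{-2\kappa}.
$$
For $0\le j\le n$, let $P_j$ retain the terms of degree less than $j$.

We first recall the Helson–Szegő estimate $\|P_j\|\le M$ [17]. The function $h(z)=(1-z)^{-2\kappa}$ belongs to the Hardy space $H^1$. On the circle, $|h|=w$ and $|\arg h|\le\pi\kappa$, so
$$
|w-\cos(\pi\kappa)h|\le\sin(\pi\kappa)\,w.
$$
Let $a=P_jp$ and $b=p-a$. The product $\bar ab$ has only positive frequencies, so $\int\bar ab\,h\,d\theta=0$. It follows that $|\langle a,b\rangle|\le\sin(\pi\kappa)\|a\|\|b\|$. Hence $\|p\|^2\ge\cos^2(\pi\kappa)\|a\|^2$, as claimed.

For $s>1$, define $A_sz^{j-1}:=-s^jz^{j-1}$ for $1\le j\le n$. In this basis, the diagonal entries of $e^{tA_s}$ form a nonincreasing sequence in $[0,1]$. Thus $e^{tA_s}$ is a convex combination of $P_0,\dots,P_n$, and $M^*(A_s)\le M$. Moreover, at time $t=s^{-j-1/2}$, we have $e^{tA_s}\to P_j$ as $s\to\infty$.

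Write $\Gamma=\Gamma(n,d,M)$, which is finite by Theorem 10. Taking a limit point of optimal forms for $A_s$ gives a form $V$ of degree $2d$ with
$$
\|p\|^{2d}\le V(p)\le\Gamma^{2d}\|p\|^{2d},\qquad V(P_jp)\le V(p),\qquad\forall p,\ j.
$$
Let $y_0=0$ and $y_j=1+z+\dots+z^{j-1}$, and choose $m\le n$ to maximize $\|y_m\|$. The function $g_j(t):=V(y_{j-1}+tz^{j-1})$ has a minimum at $t=0$, so $g_j'(0)=0$.

By Banach's theorem [18], a form on a Euclidean space has the same norm as its associated symmetric multilinear form. Put $b_0:=\|z^0\|$, which equals $\|z^j\|$ for every $j$ and depends only on $M$. Then
$$
|g_j''(t)|\le4d^2\,\Gamma^{2d}\|y_m\|^{2d-2}b_0^2,\qquad0\le t\le1.
$$
Summing the increments $g_j(1)-g_j(0)$ over $j\le m$ gives
$$
\|y_m\|^{2d}\le V(y_m)\le2nd^2\,\Gamma^{2d}\|y_m\|^{2d-2}b_0^2.
$$
For $|\theta|\le1/n$, we have $|y_n(e^{i\theta})|\ge n/2$ and $w(\theta)\ge n^{2\kappa}$. Therefore $\|y_m\|^2\ge\|y_n\|^2\ge n^{1+2\kappa}/(4\pi)$. The result follows with $c_M=1/(\sqrt{8\pi}\,b_0)$. ∎

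### B. Periodic Systems Require Linear Order

Along a periodic orbit, a nonincreasing function is constant. We use this to find two orbits on which every certificate of low degree takes the same value.

Let $n\ge4$ and $m=\lfloor n/2\rfloor$. Identify $\mathbb R^{2m}$ with $\mathbb C^m$, keeping the real inner product. Call a vector *flat* if all its complex coordinates have modulus $m^{-1/2}$.

**Lemma 13.** There are absolute constants $c_1,c_2>0$ with the following property. For all $n\ge4$ and $d\ge1$, there exist positive integers $\omega_1,\dots,\omega_m$ and orthogonal flat vectors $u,v$ such that:

1. $a^T\omega\ne0$ for every nonzero $a\in\mathbb Z^m$ with $\sum_j|a_j|\le2d$.
2. With $U(t):=\operatorname{diag}(e^{i\omega_jt})$, the number $\eta:=\max_t|\langle U(t)u,v\rangle|$ satisfies
$$
\eta\le1-c_2(1+d/n)^{-4},
$$
and, if $d\le n$, also
$$
\eta\le c_1\sqrt{(d/n)\log(en/d)}.
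$$

*Proof.* The number of $a\in\mathbb Z^m$ with $\sum_j|a_j|\le2d$, including $a=0$, is at most
$$
T:=2^{\min\{m,2d\}}\binom{m+2d}{m}\le\min\Big\{\big(2e(1+\tfrac{2d}m)\big)^m,\ \big(2e(1+\tfrac m{2d})\big)^{2d}\Big\}. \tag{11}
$$
If $\omega$ is uniform on $\{1,\dots,T\}^m$, each nonzero $a$ has $a^T\omega=0$ with probability at most $1/T$. Hence some $\omega$ satisfies 1).

Let $u=m^{-1/2}(1,\dots,1)$ and $\mathcal O:=\{\pm U(t)u\mid t\in\mathbb R\}$. Choose a flat $v$ minimizing $\eta=\max_{w\in\mathcal O}\langle w,v\rangle$. The periodic function $s\mapsto\langle u,U(s)v\rangle$ has mean zero, so it vanishes at some $s$. Replacing $v$ by $U(s)v$ makes $v\perp u$ without changing $\eta$.

We bound $\eta$ by a random choice, in the manner of Salem and Zygmund [19]. The set $\mathcal O$ is a union of two closed curves, each of length at most $2\pi T$. For $0<\delta\le1$, it therefore contains a $\delta/2$-net with at most $16T/\delta$ points. Let $\xi$ be a flat vector with independent uniform phases. For each flat $w$, the variable $\langle w,\xi\rangle$ equals $\frac1m\sum_j\cos\psi_j$, with the $\psi_j$ independent and uniform on $[-\pi,\pi]$.

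For the first bound, note that $\|\xi-w\|^2\ge\frac4{\pi^2m}\sum_j\psi_j^2$. Markov's inequality gives
$$
\mathbb P(\|\xi-w\|\le\delta)\le e^{m/2}\,\mathbb E\,e^{-m\|\xi-w\|^2/(2\delta^2)}\le\big(\delta\sqrt{e\pi/8}\big)^m\le(2\delta)^m.
$$
Take $\delta=\frac12(64T)^{-1/(m-1)}$. These probabilities sum to at most $\frac12$ over the net, so some flat $\xi$ has distance at least $\delta/2$ from $\mathcal O$. Hence $\eta\le1-\delta^2/8$. Since $m/(m-1)\le2$ and $m\ge n/3$, the first bound follows from (11).

For the second bound, Hoeffding's inequality gives
$$
\mathbb P(\langle w,\xi\rangle>\delta/2)\le e^{-m\delta^2/8}.
$$
Take $\delta=4\sqrt{\log(mT)/m}$. If $\delta\le1$, these probabilities sum over the net to at most $16/(\delta m^2T)<1$, and so $\eta\le\delta$. If $\delta>1$, the inequality $\eta\le\delta$ is trivial. For $d\le n$, we have $\log m\le d\log(en/d)$, and (11) bounds $\log T$ by an absolute multiple of the same quantity. ∎

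We now stretch the state space along $v$ and compress it along $u$. When $\eta$ is small, no trajectory experiences both distortions in full. A certificate of degree $2d$ must nevertheless allow for both.

**Theorem 14.** Let $M>1$, $n\ge4$ and $d\ge1$. Then
$$
\Gamma(n,d,M)\ge M+c_2(M-\sqrt M)(1+d/n)^{-4}. \tag{12}
$$
If $d\le n$, then also
$$
\Gamma(n,d,M)\ge M^2\Big(1+c_1M\sqrt{(d/n)\log(en/d)}\Big)^{-2}. \tag{13}
$$

*Proof.* Appending a zero row and column to $A$ preserves $M^*(A)$ and cannot decrease $M_d(A)$. It thus suffices to construct $A$ on $\mathbb R^{2m}$.

Take $U,u,v,\eta$ from Lemma 13, and let $L\in[\sqrt M,M]$ solve
$$
L+\eta L(L-1)=M.
$$
For a real unit vector $y$, put $D_y:=I+(L-1)yy^T$. Since $u\perp v$, the matrices $D_u$ and $D_v$ commute. Let $Y:=D_u^{-1}D_v$, so that $Yu=u/L$ and $Yv=Lv$. Define $A$ by
$$
e^{tA}=YU(t)Y^{-1}=D_u^{-1}\,\big(D_vU(t)D_u\big)\,D_v^{-1}.
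$$

The two outer factors are contractions. With $w=U(t)u$, the middle factor has the same norm as
$$
D_vD_w=I+(L-1)(vv^T+ww^T)+(L-1)^2\langle v,w\rangle\,vw^T.
$$
Since $\|vv^T+ww^T\|=1+|\langle v,w\rangle|$, we obtain
$$
\|e^{tA}\|\le1+(L-1)(1+\eta)+(L-1)^2\eta=M.
$$

Now let $V$ attain $M_d(A)$. The flow is $2\pi$-periodic, so $V$ is constant along it, and $V\circ Y$ is invariant under $U(t)$. Expand $V\circ Y$ in monomials $z^a\bar z^b$ of degree $2d$. Composition with $U(t)$ multiplies such a monomial by $e^{i(a-b)^T\omega t}$. By Lemma 13, only monomials with $a=b$ can occur.

Thus $V\circ Y$ depends only on the moduli $|z_j|$, and takes the same value at $u$ and $v$. Consequently,
$$
L^{2d}\le V(Yv)=V(Yu)\le M_d(A)^{2d}L^{-2d},
$$
so $M_d(A)\ge L^2$.

The equation for $L$ gives both $L^2=M+(1-\eta)L(L-1)$ and $L\ge M/(1+\eta M)$. Since $L(L-1)\ge M-\sqrt M$, the two bounds on $\eta$ yield (12) and (13). ∎

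We now combine the upper and lower bounds.

*Proof of Theorem 5.* Since $\Gamma\le\Gamma^{\rm sos}$, all the preceding bounds apply to both quantities.

For 1), if $d/\log n\to0$, the bound in Theorem 12 diverges. Otherwise, $d/\log n$ is bounded away from zero along a subsequence, on which Theorem 10 gives a uniform upper bound.

For 2), the bounds in Theorem 10 and (13) both tend to $M^2$.

For 3), we have $N\le(e(1+d/n))^n$. If $d/n\to\infty$, the bound in Corollary 11 therefore tends to $M$, while (12) gives $\Gamma\ge M$. Otherwise, $d/n$ is bounded along a subsequence, on which (12) keeps $\Gamma$ away from $M$. ∎

## VI. Gain Performance of Nonlinear Systems

Lemma 3 shows that the linearization limits the gain a polynomial certificate can prove. We now show that, on compact sets, it imposes the only limit beyond the true gain. The last step of the construction is a weighted Weierstrass approximation, as in [4].

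**Theorem 15.** Let $G\subseteq\mathbb R^n$ be open and forward invariant for $f\in C^1(G)$, with $0\in G$ and $f(0)=0$. Suppose $f$ is exponentially stable on $G$ with rate $k>0$ and gain $M$. Let $\Omega\subset G$ be a compact neighborhood of the origin, and put $A:=Df(0)+kI$. Then $M^*(A)\le M$, and the following hold.

1. If $M'>\max\{M,M_d(A)\}$, then for every $k'\in[0,k)$, there is a certificate of order $2d$ on $\Omega$ with rate $k'$ and gain $M'$.
2. If $M'<M_d(A)$, there is no such certificate for $k'$ sufficiently close to $k$.
3. Suppose also that $f$ is polynomial and that $\Omega=\{x\mid g_i(x)\ge0\}$, where the $g_i$ are polynomials and $g_1=R_0^2-\|x\|^2$. If $M'>\max\{M,M_d^{\rm sos}(A)\}$, the certificate in 1) can be chosen so that
$$
V-\|x\|^{2d},\qquad M'^{\,2d}\|x\|^{2d}-V,\qquad-2dk'V-\nabla V^Tf \tag{14}
$$
all belong to $\Sigma[\Omega]$.

*Proof.* Linearizing the stability bound at $x=0$ gives $M^*(A)\le M$. Statement 2) follows from the two parts of Lemma 3.

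For 1), choose $k_1\in(k',k)$ and $M_1$ with $\max\{M,M_d(A)\}<M_1<M'$. We construct one function near the origin and another away from it, and then join them.

*Near the origin.* Let $V_0$ be a form making (2) nonnegative with gain $M_1$, and put $u_0:=\frac1{2d}\log V_0$. Then $\nabla u_0^TDf(0)x\le-k$ and $\|\nabla u_0\|=O(1/\|x\|)$. Hence there are $b>0$ and a closed ball in $\Omega$, centered at the origin and of radius $R$, such that
$$
\nabla u_0^Tf\le-k_1,\qquad\|f(x)\|\le b\|x\|,\qquad0<\|x\|\le R.
$$

*Away from the origin.* On $G\setminus\{0\}$, define
$$
u(x):=\sup_{t\ge0}\big(\log\|\phi_f(x,t)\|+k_1t\big).
$$
Then $0\le u(x)-\log\|x\|\le\log M$. The supremum can be restricted to $t\le(\log M)/(k-k_1)$, so $u$ is locally Lipschitz. Since $u(\phi_f(x,t))\le u(x)-k_1t$, we have $\nabla u^Tf\le-k_1$ almost everywhere.

*Joining the functions.* Let $\delta>0$. For sufficiently small $r>0$, there is a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi=0$ for $\|x\|\le r$, $\chi=1$ for $\|x\|\ge R$, and $\|x\|\|\nabla\chi\|\le\delta$. Indeed, we may take a slowly increasing function of $\log\|x\|$.

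Since $\nabla u$ is locally bounded and $f$ is continuous, mollifying $u$ and applying a cutoff gives $u_1\in C^\infty(\mathbb R^n)$ with
$$
|u_1-u|\le\delta,\qquad\nabla u_1^Tf\le-k_1+\delta\qquad\text{on }\{x\in\Omega\mid\|x\|\ge r/2\}.
$$
On $\Omega\setminus\{0\}$, the function $w:=(1-\chi)u_0+\chi u_1$ then satisfies
$$
-\delta\le w-\log\|x\|\le\log M_1+\delta,\qquad
\nabla w^Tf\le-k_1+\delta+b\delta(\log M_1+\delta).
$$
Fix $\delta$ so small that the last bound is less than $-k'$ and $e^{3\delta}M_1<M'$.

*Polynomial approximation.* The function $W:=e^{2dw}$ equals $V_0$ near the origin, so $(W-V_0)/\|x\|^{2d+2}$ is smooth. Approximate it on $\Omega$, together with its gradient, by a polynomial $q$, and put
$$
V:=e^{4d\delta}\big(V_0+\|x\|^{2d+2}q\big).
$$
With $e^{4d\delta}W$ in place of $V$, each function in (14) is at least a positive multiple of $\|x\|^{2d}$ on $\Omega$. Passing to $V$ changes each by an arbitrarily small multiple of $\|x\|^{2d}$. For a sufficiently accurate $q$, all three are therefore positive on $\Omega\setminus\{0\}$. This proves 1).

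For 3), take $M_1>M_d^{\rm sos}(A)$ as well, and choose $V_0$ so that the forms in (2) are SOS. The degree-$2d$ part of each polynomial in (14) is then an SOS form plus a positive multiple of $\|x\|^{2d}$. For the third polynomial, this part is $e^{4d\delta}\big(-\nabla V_0^TAx+2d(k-k')V_0\big)$.

With $z=x^{\otimes d}$, each polynomial in (14) can thus be written as $z^TP(x)z$, where $P$ is a symmetric polynomial matrix with $P(0)\succ0$. The matrix
$$
P_s(x):=P(x)+s\big(\|z\|^2I-zz^T\big)
$$
represents the same polynomial for every $s$. At $x=0$, it is positive definite. At any other $x\in\Omega$, it is positive definite for large $s$, because $z^TP(x)z>0$. By monotonicity in $s$ and compactness, one value of $s$ works on all of $\Omega$.

The theorem of Scherer and Hol [20] states that, for such $\Omega$, a symmetric polynomial matrix which is positive definite on $\Omega$ has the form $S_0+\sum_ig_iS_i$ with SOS matrices $S_i$. Applying it to $P_s$ and multiplying by $z^T$ and $z$ proves 3). ∎

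It follows that $\Gamma$ is also the worst case over nonlinear systems. Giving up the rate does not improve this worst case.

**Corollary 16.** Let $n\ge4$, $d\ge1$, $M>1$ and $k>0$.

1. If $M'>\Gamma(n,d,M)$, then every $f$ and $\Omega$ as in Theorem 15 admit a certificate of order $2d$ with gain $M'$, at any rate $k'\in[0,k)$.
2. If $M'<\Gamma(n,d,M)$, then some linear field is globally exponentially stable with rate $k$ and gain $M$, but has no certificate of order $2d$ with gain $M'$ on any neighborhood of the origin, even at rate $0$.

*Proof.* Statement 1) follows from Theorem 15, since $\Gamma\ge M$ by (12). For 2), choose $A$ with $M^*(A)\le M$ and $M_d(A)>M'$. For every $s>0$, the field $(sA-kI)x$ has rate $k$ and gain $M$. For large $s$, lower semicontinuity gives
$$
M_d(sA-kI)=M_d\big(A-\tfrac ksI\big)>M'.
$$
The result follows from part 2) of Lemma 3. ∎

The squaring also occurs in the rational stability test of [1, Sec. V-B]. Let $n\ge4$ be even, take $A$ from Theorem 14, and put $f(x)=Ax-\|x\|^2x$. Periodicity gives $M^{-1}\|x\|\le\|e^{tA}x\|\le M\|x\|$, and hence
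$$
\|\phi_f(x,t)\|^2=\frac{\|e^{tA}x\|^2}{1+2\int_0^t\|e^{sA}x\|^2ds}\le\frac{M^2\|x\|^2}{1+2M^{-2}\|x\|^2t}.
$$
Thus $f$ is globally rationally stable with power $p=2$ and gain $M^2$. Any solution of that test near the origin, with $p=2$ and $r=2d$, is a certificate of order $2d$ with rate $0$. By Lemma 3, the rational gain it certifies is at least $M_d(A)^2$, which is at least $(1-o(1))M^4$ when $d/n\to0$.

## VII. Conclusion

We have determined how the order $2d$ of a polynomial Lyapunov function limits the gain it can certify in high dimension. For a fixed true gain $M>1$, the worst-case certified gain diverges when $d\ll\log n$, tends to $M^2$ when $\log n\ll d\ll n$, and tends to $M$ exactly when $d\gg n$. For linear systems, these limits describe the SOS program of Jagt and Peet at the exact rate, and they are unchanged if SOS is replaced by nonnegativity. For $C^1$ nonlinear systems, they hold on compact subsets of an open invariant region, with an arbitrarily small loss in rate and no bound on the total degree.

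We have not determined the limiting values when $d$ is proportional to $\log n$ or to $n$, and we do not claim that the exponents in the non-asymptotic bounds are optimal.

## References

[1] D. S. Jagt and M. M. Peet, "Lyapunov functions can exactly quantify rate performance of nonlinear differential equations," arXiv:2601.01538.

[2] D. S. Jagt and M. M. Peet, "An exact Lyapunov characterization of regional rate performance for rational stability," arXiv:2609.31854.

[3] L. Grüne, "Input-to-state dynamical stability and its Lyapunov function characterization," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[4] M. M. Peet, "Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[5] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890.

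[6] M. Abate, C. Klett, S. Coogan, and E. Feron, "Performance analysis and non-quadratic Lyapunov functions for linear time-varying systems," arXiv:2009.00727.

[7] A. Barvinok, "Approximating a norm by a polynomial," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1807, 2003.

[8] P. A. Parrilo and A. Jadbabaie, "Approximation of the joint spectral radius using sum of squares," *Linear Algebra Appl.*, vol. 428, 2008.

[9] X. Li and B. Zhou, "Sharp similarity bounds for transient peaks of matrix powers and exponentials," arXiv:2612.44172.

[10] B. Sz.-Nagy, "On uniformly bounded linear transformations in Hilbert space," *Acta Sci. Math. (Szeged)*, vol. 11, 1947.

[11] C. A. McCarthy and J. Schwartz, "On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton," *Comm. Pure Appl. Math.*, vol. 18, 1965.

[12] G. Pisier, "The similarity degree of an operator algebra," arXiv:math/9706211.

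[13] J. A. R. Holbrook, "Operators similar to contractions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[14] V. V. Peller, "Estimates of functions of power bounded operators on Hilbert spaces," *J. Operator Theory*, vol. 7, 1982.

[15] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[16] K. I. Babenko, "On conjugate functions," *Dokl. Akad. Nauk SSSR*, vol. 62, 1948.

[17] H. Helson and G. Szegő, "A problem in prediction theory," *Ann. Mat. Pura Appl.*, vol. 51, 1960.

[18] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, 1938.

[19] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, 1954.

[20] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.
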